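\documentclass[10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algorithmicx,algpseudocode}

\newtheorem{proposition}{Proposition}
\newcommand{\E}{{\rm E}}
\newcommand{\var}{{\rm var}}
\newcommand{\ind}{{\bf 1}}
\newcommand{\hT}{\widehat{\Theta}}

\title{Balanced resampling for particle filtering: the optimal tradeoff between variance and sampling cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a particle filter with $N$ particles, independent resampling has a smaller variance than classical resampling, but it uses $N^2$ draws instead of $N$. Semi-independent resampling moves between the two, and its variance is known to be monotone in the number of draws. In this paper we determine how many draws a prescribed variance reduction requires. We propose a balanced scheme and prove lower bounds, model by model, for all adaptive algorithms with the same mean. In every model, the scheme reaches the variance of independent resampling with exactly the least possible expected number of draws. This number is $O(N)$ when the ratio of the largest weight to the mean weight is bounded. For unbounded weights the scheme is exactly optimal at each of the budgets $N,2N,\dots,N^2$. For weights with a common supremum it is optimal within a factor $10$ along the whole tradeoff.
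\end{abstract}

\section{Introduction and background}

Let $\{(x_t,y_t)\}_{t\geq0}$ be a hidden Markov chain with transition pdfs $f_t(x_t|x_{t-1})$ and likelihoods $g_t(y_t|x_t)$. The purpose of Bayesian filtering is to compute moments of $p(x_t|y_{0:t})$. Closed forms exist only in a few cases, such as the linear Gaussian one \cite{kalman}. Particle filters \cite{gordon,doucet} replace this pdf by a weighted sample $\{w_t^i,x_t^i\}_{i=1}^N$, which is updated by sampling (\textsl{S.}), weighting (\textsl{W.}) and resampling (\textsl{R.}). The last step adds variance, and the amount depends on the scheme in use \cite{douc}.

\subsection{The classical and independent SIR algorithms}

We fix $N\geq2$ and a time $t$. As in \cite{isir,sr}, everything is conditional on the observations and on the particles up to time $t-1$. Ancestor $j$ has an importance density $q_j(x)=q(x|x_{t-1}^j)$ with respect to Lebesgue measure, and a weight function
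\[
w_j(x)=w_{t-1}^j\,f_t(x|x_{t-1}^j)\,g_t(y_t|x)/q_j(x).
\]
A \emph{support} is a vector $X=(X_1,\dots,X_N)$ of independent draws $X_j\sim q_j$. We set $W=\sum_jw_j(X_j)$, $W_{-j}=W-w_j(X_j)$ and $\tilde w_j=w_j(X_j)/W$. We assume that $0<\E[w_j(X_j)]<\infty$ for all $j$, and that $W>0$ a.s.

Resampling from $X$ returns $(j,X_j)$ with probability $\tilde w_j$. The \emph{label} $j$ identifies the ancestor, and thus the trajectory of the particle. Let $\tilde q^N$ be the marginal law of the returned pair. For a bounded measurable test function $\varphi(j,x)$, which may of course ignore $j$, let
\[
F(X)=\sum_{j=1}^N\tilde w_j\varphi(j,X_j),\quad \theta=\E(F),\quad V=\var(F).
\]
From $N$ resampled pairs $z^1,\dots,z^N$ one computes the estimate $\hT=\frac1N\sum_i\varphi(z^i)$.

The classical Sampling Importance Resampling (SIR) algorithm takes all the $z^i$ from one support, and costs $N$ draws. The independent algorithm (I-SIR) \cite{isir} takes them from $N$ independent supports, so that they are i.i.d., and costs $N^2$ draws. We measure any scheme by its excess variance
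\[
\Delta=\var(\hT)-\var(\hT^{\rm I-SIR}).
\]
It is known that $\Delta^{\rm SIR}=\frac{N-1}{N}V$ \cite{isir}.

\subsection{The semi-independent SIR algorithm}

In the semi-independent resampling (SR) scheme of Lamberti, Petetin, Desbouvries and Septier \cite{sr}, $z^i$ is taken from the $i$-th of $N$ supports. Each support is obtained from the preceding one by redrawing $k$ uniformly chosen components, so the cost is $N+(N-1)k$. Their main result \cite[Prop.~1]{sr} is that the mean equals $\theta$ for all $k$, and that
\begin{equation}
\label{known}
0\leq\Delta^{{\rm SR},k}\leq\Delta^{{\rm SR},k-1}\leq\Delta^{\rm SIR}.
\end{equation}
They state the same for a non-sequential version (NSSR), in which every support is obtained from the first one. Inequalities \eqref{known} give no rate. They also leave open whether another algorithm could reach the same variance with fewer draws. To our knowledge neither question has been answered since.

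\subsection{Related sampling techniques}

A bound on the weights allows rejection steps, which have long been used in particle filters \cite{kunsch,schmon}, though with targets other than $\tilde q^N$. Closer to our problem is the exponential race \cite{maddison}. For a single proposal, Theis and Yosri \cite{theis} showed that a race can be stopped early and still return one sample with the exact SIR law. In the other direction, Goc and Flamich \cite{goc} proved that selecting one sample of law $Q$ among draws from $P$ takes at least ${\rm ess\,sup}\,{\rm d}Q/{\rm d}P$ draws on average. We adapt the first idea to $N$ different proposals. From the second we borrow the device of counting the draws which fall where the weight is largest. That bound does not by itself add up over $N$ outputs, because one draw may be returned many times.

Variances of averages with shared inputs are classically computed by the Hoeffding decomposition \cite{hoeffding,efron}; see \cite{blom} for incomplete U-statistics and \cite{hoyt} for coordinatewise refreshment. The principle that overlaps should be as equal as possible comes from the design of experiments \cite{zhang}.

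\subsection{Scope of the paper}

Our main result, Proposition \ref{prop:opt}, gives the least sampling cost of a prescribed variance reduction, among all adaptive algorithms. The scheme which attains it is presented in section \ref{sec:br}. In the same section we find the best constants in \eqref{known}, and we compare our scheme with SR for each test function. Section \ref{sec:num} gives numerical values. All proofs are in the Appendices.

\section{Balanced resampling}
\label{sec:br}

\subsection{A balanced and lazy resampling scheme}

The schemes above can be described in one way. Let $X_{j,1},X_{j,2},\dots$ be independent draws from $q_j$, for each $j$. A \emph{design} is a random $N\times N$ array of indices $c(i,j)$, independent of these draws. Its $i$-th support is $X^i=(X_{j,c(i,j)})_{j=1}^N$. Given the supports, each $z^i$ is resampled from $X^i$, independently of the others.

Balanced resampling (BR) has one integer parameter $m$, $1\leq m\leq N$, and two ingredients.

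First, the columns of $c$ are independent uniform permutations of the periodic list $(1,\dots,m,1,\dots,m,\dots)$ of length $N$. So each ancestor has $m$ draws, and each draw belongs to $r$ or $r+1$ supports, where $r=\lfloor N/m\rfloor$. In SR, by contrast, the number of supports to which a draw belongs is a truncated geometric variable.

Second, a draw is simulated only when it can affect the output. Let $M_j\in(0,\infty]$ be the essential supremum of $w_j$ under $q_j$. Resampling is done by a race between exponential clocks $\tau_j$. Each clock has a lower bound $T_j$ which is known before the particle is drawn, and a label is skipped if $T_j$ shows that it cannot win.

This gives Algorithm \ref{algo}. There ${\cal E}(a)$ is a new independent exponential variable of rate $a$, with ${\cal E}(\infty)=0$ and ${\cal E}(0)=\infty$. Ties between the $T_j$ are broken in a fixed order.

\begin{algorithm}
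\caption{The balanced SIR algorithm}
\label{algo}
\begin{algorithmic}
\State \textbf{Data:} $m$, $\{q_j,w_j,M_j\}_{j=1}^N$
\State Draw the balanced design $c$;
\For{$1\leq i\leq N$}
\State $T_j\leftarrow{\cal E}(M_j)$ for $1\leq j\leq N$; $\tau\leftarrow\infty$;
\For{$j$ by increasing $T_j$, as long as $T_j<\tau$}
\State \textbf{S.} Draw $X_{j,c(i,j)}\sim q_j$, unless already drawn;
\State \textbf{W.} $w\leftarrow w_j(X_{j,c(i,j)})$;
\State \textbf{R.} $\tau_j\leftarrow T_j$ with probability $w/M_j$,
\State \phantom{\textbf{R.}} $\tau_j\leftarrow T_j+{\cal E}(w)$ otherwise;
\If{$\tau_j<\tau$}
\State $\tau\leftarrow\tau_j$, $z^i\leftarrow(j,X_{j,c(i,j)})$;
\EndIf
\EndFor
\EndFor
\State Return $z^1,\dots,z^N$, each with weight $1/N$.
\end{algorithmic}
\end{algorithm}

\subsection{Performances vs. computational cost}

The \emph{cost} of an algorithm is its expected number of draws from the $q_j$. Let us define
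\begin{gather*}
H_j=\frac{M_j}{M_j+W_{-j}},\qquad h_j=\E(H_j),\qquad \kappa=\sum_{j=1}^Nh_j,\\
\rho_m=\frac{2rN-r(r+1)m}{N(N-1)},
\end{gather*}
with $H_j=1$ if $M_j=\infty$. When $m$ divides $N$ we have $\rho_m=\frac{N-m}{m(N-1)}$. In particular $\rho_1=1$ and $\rho_N=0$.

\begin{proposition}
\label{prop:br}
For all $m$, $1\leq m\leq N$, and all $\varphi$,
\begin{subequations}
\begin{align}
\E(\hT^{{\rm BR},m})&=\theta,\label{br:a}\\
0\leq\Delta^{{\rm BR},m}&\leq\rho_m\Delta^{\rm SIR}\leq\tfrac1m\Delta^{\rm SIR},\label{br:b}\\
{\rm cost}({\rm BR},m)&\leq N\min(m,\kappa).\label{br:c}
\end{align}
\end{subequations}
For $m=N$ the outputs have the same joint law as those of I-SIR, and the cost equals $N\kappa$.
\end{proposition}

The proposition remains true if the $M_j$ are replaced by upper bounds, finite or not, both in the algorithm and in $\kappa$.

We now ask whether one can do better. A \emph{selection algorithm} repeatedly chooses a label $j$ and receives a new draw from $q_j$. It stops after an a.s. finite number of steps and returns $N$ of its labelled draws, with repetitions allowed. Its decisions may be randomized and may depend on all earlier draws. It may know the model completely, but it does not know $\varphi$. For $0\leq\rho\leq1$, we call it \emph{$\rho$-efficient} in a given model if
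\begin{equation}
\label{eff}
\E(\hT)=\theta\quad\text{and}\quad\Delta\leq\rho\,\Delta^{\rm SIR}\quad\text{for all }\varphi.
\end{equation}
Let $C(\rho)$ be the infimum of the costs of $\rho$-efficient selection algorithms in that model.

\begin{proposition}
\label{prop:opt}
\begin{subequations}
In every model,
\begin{equation}
C(0)=N\kappa.\label{opt:a}
\end{equation}
If $M_j=\infty$ for all $j$, then for all $m$, $1\leq m\leq N$,
\begin{equation}
C(\rho_m)=Nm.\label{opt:b}
\end{equation}
If $M_j=M\leq\infty$ for all $j$, let $R=NM/\E(W)$. Then for all $\rho\in[0,1]$, with $1/0=\infty$,
\begin{equation}
\frac{N}{\frac1N+\frac1R+4\rho}\leq C(\rho)\leq N\min\Big(N,R,\Big\lceil\frac1\rho\Big\rceil\Big).\label{opt:c}
\end{equation}
\end{subequations}
The upper bounds in these three statements are achieved by Algorithm \ref{algo}, with parameter $N$, $m$ and $\min(N,\lceil1/\rho\rceil)$ respectively.
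\end{proposition}

So the smallest variance in \eqref{known} costs exactly $N\kappa$ draws, instead of $N^2$. With a common supremum, $N\kappa\leq NR$, where $R$ is the ratio of the largest weight to the mean weight. With unbounded weights, all $N^2$ draws are necessary. The two sides of \eqref{opt:c} differ by a factor of at most $10$, because $\rho\lceil1/\rho\rceil\leq2$ for $0<\rho\leq1$.

The lower bounds in \eqref{opt:a} and \eqref{opt:c} also hold, with the same proof, for algorithms which return arbitrary nonnegative weights on their draws. All the lower bounds use test functions which depend on the label. This makes no difference for an algorithm which reads only labels and weights and is valid in every model, since the label can be appended to the state. It does leave out algorithms tailored to one model and to functions of $x_t$ alone.

\subsection{Comparison with semi-independent resampling}

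Let us first give the sharp form of \eqref{known}. We set $a_0=1$ and
\[
a_k=\frac{2(N-k)}{(N-1)k^2}\Big[k-1+\Big(1-\frac kN\Big)^N\Big],\quad1\leq k\leq N.
\]

\begin{proposition}
\label{prop:sr}
For all $k$, $1\leq k\leq N$, and all $\varphi$,
\begin{subequations}
\begin{align}
\Delta^{{\rm SR},k}&\leq\frac{a_k}{a_{k-1}}\Delta^{{\rm SR},k-1}\leq a_k\Delta^{\rm SIR},\label{sr:a}\\
\Delta^{{\rm SR},k}&>0\quad\text{if }k<N\text{ and }V>0.\label{sr:b}
\end{align}
\end{subequations}
Equalities hold in \eqref{sr:a} if each $w_j$ is constant. Moreover, in every model where some $M_j=\infty$, SR is $\rho$-efficient if and only if $\rho\geq a_k$.
\end{proposition}

So SR never reaches the variance of I-SIR before $k=N$, unless $V=0$. Next, if $k,m\to\infty$ and $k,m=o(N)$, then $a_k\sim2/k$ and $\rho_m\sim1/m$. In this regime, for unbounded weights, SR spends asymptotically twice the optimal cost \eqref{opt:b}.

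Efficiency is a worst case over $\varphi$, but the schemes can also be compared for each $\varphi$. Given a design, choose two distinct supports $i,i'$ uniformly, and let $A=\{j:c(i,j)=c(i',j)\}$. We call the design \emph{symmetric} if ${\rm Pr}(u\subseteq A)$ depends only on the size $d$ of the set $u$, and we denote this probability by $b_d$. The designs of SR, NSSR and BR are symmetric. With $\lambda=1-k/N$, their values of $b_1$ are $a_k$, $\frac2N\lambda+\frac{N-2}N\lambda^2$ and $\rho_m$.

When $N$ is a prime power and $m$ divides $N$, for instance when both are powers of two, a standard finite field construction \cite[Ch.~6]{hedayat} gives an even more regular design. Index the supports by the elements $i$ of the field $\mathbb F_N$, and let $K$ be an additive subgroup with $N/m$ elements. List the nonzero elements of $\mathbb F_N$, with $1$ written twice, and let $(\alpha_1,\dots,\alpha_N)$ be a uniform permutation of this list. Take for $c(i,j)$ the coset of $i\alpha_j$ modulo $K$. We write ${\rm BR}^*$ for Algorithm \ref{algo} with this design. It also uses at most $Nm$ draws.

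\begin{proposition}
\label{prop:dom}
Let $2\leq m<N$, and let D be a symmetric design with $b_1\geq\rho_m$. This inequality holds whenever the supports of D contain at most $Nm$ distinct draws on average. Then, in every model and for all $\varphi$,
\begin{subequations}
\begin{align}
\Big(1-\frac2{\sqrt N}\Big)\var(\hT^{{\rm BR},m})&\leq\var(\hT^{\rm D}),\label{dom:a}\\
\Delta^{{\rm BR}^*,m}&\leq\frac{\rho_m}{b_1}\Delta^{\rm D},\label{dom:b}
\end{align}
\end{subequations}
where \eqref{dom:b} applies whenever ${\rm BR}^*$ is defined.
\end{proposition}

In particular, \eqref{dom:b} gives
\[
\Delta^{{\rm BR}^*,m}\leq\frac{m}{2(m-1)}\,\Delta^{{\rm SR},m}.
\]
So for large $m$, ${\rm BR}^*$ has at most about half the excess variance of SR with $k=m$, in every model and for every test function, and it uses fewer draws.

\section{Numerical illustration}
\label{sec:num}

The values below are computed from the formulas of section \ref{sec:br}. No simulation is involved.

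\subsection{Cost at equal efficiency}

Table \ref{tab} uses $N=100$, as do the experiments of \cite{sr}. For each scheme it gives the least $m$ with $\rho_m\leq b_1$, and the cost bound $Nm$, which needs no information on the weights. It was observed in \cite{sr} that SR with $k=50$ and NSSR with $k=80$ behave like I-SIR. The table accounts for this: since $\Delta\leq b_1\Delta^{\rm SIR}$ by \eqref{master} below, they remove at least $98\%$ and $95\%$ of $\Delta^{\rm SIR}$ in every model.

\begin{table}[htbp]
\centering
\caption{Guaranteed efficiency and number of draws, $N=100$.}
\label{tab}
\begin{tabular}{lcc|ccc}
Scheme & $b_1$ & draws & $m$ & $\rho_m$ & $Nm$\\ \hline
SR, $k=10$ & 0.1636 & 1090 & 6 & 0.1584 & 600\\
SR, $k=20$ & 0.0768 & 2080 & 12 & 0.0743 & 1200\\
SR, $k=50$ & 0.0198 & 5050 & 34 & 0.0198 & 3400\\
NSSR, $k=80$ & 0.0432 & 8020 & 20 & 0.0404 & 2000
\end{tabular}
\end{table}

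\subsection{Bounded likelihoods}

Let $w_{t-1}^j=1/N$, let $q=f_t$ be positive, and let $g_t$ be bounded, as in the tracking model of \cite{sr}. Then \eqref{opt:c} applies with
\[
R=\frac{{\rm ess\,sup}_x\,g_t(y_t|x)}{\frac1N\sum_jp(y_t|x_{t-1}^j)},
\]
whose denominator approximates $p(y_t|y_{0:t-1})$. For $N=10^4$ and $R=50$, Algorithm \ref{algo} reproduces I-SIR with at most $500\,000$ draws on average, instead of $10^8$. No selection algorithm can be $0$-efficient with fewer than $497\,000$.

Here the expected running time for $m=N$ is $O(N\kappa)$ as well. Indeed no design needs to be stored, the labels come in uniformly random order, and the sorted $T_j$ can be generated one at a time from independent spacings of rates $NM,(N-1)M,\dots$

\section{Conclusion}

We replaced the monotonicity of semi-independent resampling by a sharp rate, and we found the least cost of a given variance reduction. Balanced resampling attains this cost exactly at the variance of I-SIR in every model, and at every budget $Nm$ for unbounded weights. At intermediate variances with bounded weights, we proved optimality only within a factor $10$, and only for a common supremum. Like \eqref{known}, our results concern one time step and algorithms with the mean of SIR. They do not compare filters with different numbers of particles.

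\appendices

\section{Proof of Proposition \ref{prop:br}}

\emph{Variance of a design.} By the Hoeffding decomposition \cite{hoeffding,efron}, a square integrable function of independent variables can be written $F=\theta+\sum_{u\neq\emptyset}F_u$. Here $F_u$ depends only on $(X_j)_{j\in u}$, and its integral in any one of these variables is zero. Let $\sigma_d^2=\sum_{|u|=d}\E(F_u^2)$, so that $V=\sum_d\sigma_d^2$.

Given the design, each support has the law of $X$. So $z^i\sim\tilde q^N$ and $\E(\hT)=\theta$. For $i\neq i'$, conditional independence gives
\[
{\rm cov}(\varphi(z^i),\varphi(z^{i'}))=\E[(F(X^i)-\theta)(F(X^{i'})-\theta)].
\]
Given the design, the mean of $F_u(X^i)F_v(X^{i'})$ is $\E(F_u^2)$ if $u=v$ and the two supports share all their draws with labels in $u$. Otherwise some draw occurs in only one factor, and the mean is zero. The terms $i=i'$ of $\var(\hT)$ add up to $\var(\hT^{\rm I-SIR})$. Hence, for a symmetric design,
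\begin{equation}
\label{master}
\Delta=\frac{N-1}{N}\sum_{d=1}^Nb_d\,\sigma_d^2,\qquad0\leq b_d\leq b_1.
\end{equation}

\emph{The balanced design.} For every integer $n$ we have $(n-r)(n-r-1)\geq0$, that is,
\begin{equation}
\label{integer}
n(n-1)\geq2rn-r(r+1),
\end{equation}
with equality for $n\in\{r,r+1\}$. Summing over the $m$ multiplicities of a balanced column, we find $2rN-r(r+1)m$ ordered pairs of equal entries. So two given entries agree with probability $\rho_m$, and $b_d=\rho_m^d$ because the columns are independent. An entry agrees with at most $\lceil N/m\rceil-1\leq(N-1)/m$ others, so $\rho_m\leq1/m$.

\emph{The race.} To obtain \eqref{br:a} and \eqref{br:b}, it remains to check that Algorithm \ref{algo} resamples correctly from each support. Imagine that all the draws and all the $\tau_j$ are generated in advance. Condition on the design and on the draws. If $M_j<\infty$ and the weight is $w$, then for $s>0$,
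\[
\E(e^{-s\tau_j})=\frac{M_j}{M_j+s}\Big[\frac w{M_j}+\Big(1-\frac w{M_j}\Big)\frac w{w+s}\Big]=\frac w{w+s}.
\]
So $\tau_j$ is exponential of rate $w$, which is also clear if $M_j=\infty$. The clocks are independent across labels and across races. As $W>0$, the smallest clock of a race is a.s. finite and unique, and it has label $j$ with probability $\tilde w_j$. A skipped label has $\tau_j\geq T_j\geq\tau$, so the algorithm does return the winner. For $m=N$ no draw is shared, and we get the law of I-SIR.

\emph{The cost.} A race visits label $j$ if and only if $T_j<\min_{l\neq j}\tau_l$, up to a null set. Indeed, under this condition the loop cannot stop before $j$ has been visited. Conversely, if $j$ is visited, then $\tau_l>T_j$ for the earlier labels and $\tau_l\geq T_l\geq T_j$ for the later ones, and $\tau_l=T_j$ has probability zero.

Given the draws, $\min_{l\neq j}\tau_l$ is exponential of rate $W_{-j}$ and independent of $T_j$. So the visit has probability $\E(H_j)=h_j$, and the $N$ races make $N\kappa$ visits on average. The number of draws is at most $Nm$. It is also at most the number of visits, with equality if $m=N$. This proves \eqref{br:c} and the last claim.

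\section{Proof of Proposition \ref{prop:opt}}
\label{app:opt}

\emph{Three moment relations.} Consider a $\rho$-efficient selection algorithm of finite cost. Fix $j$, and let $\nu_j$ be the expected number of draws with label $j$. For $0<\beta<M_j$ let $B=\{x:w_j(x)>\beta\}$, so that $q_j(B)>0$, and set
\[
e_p=\E(\tilde w_j^{\,p}\mid X_j\in B),\qquad p=1,2.
\]
Let $\cal S$ be the set of draws of the algorithm which have label $j$ and fall in $B$. Let $n_s$ be the number of times draw $s$ is returned. We claim that
\begin{subequations}
\begin{align}
\E|{\cal S}|&=\nu_j\,q_j(B),\label{mom0}\\
\E\sum_{s\in\cal S}n_s&=Ne_1\,q_j(B),\label{mom1}\\
\E\sum_{s\in\cal S}n_s^2&\leq[Ne_1+\rho N(N-1)e_2]\,q_j(B).\label{mom2}
\end{align}
\end{subequations}

The event that an $n$-th draw is made and has label $j$ is decided before that draw is seen. Given this event, the draw falls in $B$ with probability $q_j(B)$. Summing over $n$ gives \eqref{mom0}. Relation \eqref{mom1} is the mean condition in \eqref{eff} for $\varphi=\ind_{\{j\}\times B}$.

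For \eqref{mom2}, recall that $q_j$ has no atoms. So for any $L$ we can split $B$ into cells $B_1,\dots,B_L$ of equal $q_j$-probability. Let $Z_l$ be the number of outputs in $\{j\}\times B_l$, and let $\theta_l=\E[\tilde w_j\ind_{B_l}(X_j)]\leq1/L$. For the indicator of $\{j\}\times B_l$, the variance of I-SIR is at most $\theta_l/N$, and $V\leq\E[\tilde w_j^2\ind_{B_l}(X_j)]$. So \eqref{eff} gives
\[
\E(Z_l^2)\leq N^2\theta_l^2+N\theta_l+\rho N(N-1)\E[\tilde w_j^2\ind_{B_l}(X_j)].
\]
All the copies of a draw lie in the same cell, so $\sum_{s\in\cal S}n_s^2\leq\sum_lZ_l^2$. Since $\sum_l\theta_l^2\leq1/L$, summing over $l$ and letting $L\to\infty$ proves \eqref{mom2}.

Finally, given $X_j\in B$, the variable $W_{-j}$ keeps its law, and $\beta/(\beta+W_{-j})\leq\tilde w_j\leq H_j$ a.s. Therefore
\begin{equation}
\label{limit}
e_p\to\E(H_j^p)\quad\text{as }\beta\uparrow M_j.
\end{equation}

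\emph{Proof of \eqref{opt:a}.} By the Cauchy--Schwarz inequality,
$(\E\sum_{\cal S}n_s)^2\leq\E|{\cal S}|\cdot\E\sum_{\cal S}n_s^2$.
Insert \eqref{mom0}--\eqref{mom2}, cancel $q_j(B)^2$ and use \eqref{limit}. We get
\begin{equation}
\label{general}
\nu_j\geq\Big[\frac1{Nh_j}+\rho\,\frac{N-1}N\,\frac{\E(H_j^2)}{h_j^2}\Big]^{-1}.
\end{equation}
For $\rho=0$ this reads $\nu_j\geq Nh_j$, so $C(0)\geq N\kappa$. Proposition \ref{prop:br} with $m=N$ gives equality.

\emph{Proof of \eqref{opt:b}.} Sum \eqref{integer} over the $n_s$, $s\in\cal S$, and take expectations. By \eqref{mom0}--\eqref{mom2},
\[
\rho N(N-1)e_2\geq2rNe_1-r(r+1)\nu_j.
\]
Here $e_1,e_2\to1$ by \eqref{limit}. For $\rho=\rho_m$ the left side tends to $2rN-r(r+1)m$. Since $r\geq1$, we get $\nu_j\geq m$ for each $j$. So $C(\rho_m)\geq Nm$, and Proposition \ref{prop:br} gives equality.

\emph{Lower bound in \eqref{opt:c}.} By \eqref{general} it suffices to show that
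\begin{equation}
\label{two}
\frac1{Nh_j}\leq\frac1N+\frac1R,\qquad\E(H_j^2)\leq4h_j^2.
\end{equation}
This is clear if $M=\infty$. Otherwise $H_j=1/(1+Y)$, where $Y=W_{-j}/M$ is a sum of independent variables with values in $[0,1]$. Its mean $\mu$ satisfies $0<\mu\leq N/R$. Jensen's inequality gives $h_j\geq1/(1+\mu)$, whence the first part of \eqref{two}.

For $v\in(0,1)$ and $y\in[0,1]$ we have $(1-v)^y\leq1-vy$. By independence, $\E(1-v)^Y\leq e^{-\mu v}$. Therefore
\begin{align*}
\E(H_j^2)&\leq\E\frac2{(1+Y)(2+Y)}=2\int_0^1v\,\E(1-v)^Y{\rm d}v\\
&\leq\frac{2[1-(1+\mu)e^{-\mu}]}{\mu^2}\leq\frac4{(1+\mu)^2}\leq4h_j^2.
\end{align*}
The next to last inequality is equivalent to $e^\mu(1+2\mu-\mu^2)\leq(1+\mu)^3$. It holds because the left side is $\sum_{n\geq0}(1+3n-n^2)\mu^n/n!$, which is at most $1+3\mu+\frac32\mu^2+\frac16\mu^3$.

\emph{Upper bound in \eqref{opt:c}.} Take $m=\min(N,\lceil1/\rho\rceil)$. Then $\rho_m\leq\rho$, since $\rho_N=0$ and $\rho_m\leq1/m$. By Proposition \ref{prop:br}, it remains to show that $\kappa\leq R$ when $M<\infty$.

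A race then visits the labels in uniformly random order. It ends at the latest with the first label for which $\tau_j=T_j$. These events are independent of each other and of the order. Their probabilities $\mu_j=\E[w_j(X_j)]/M$ have average $1/R$. So for $0\leq n<N$, the probability of more than $n$ visits is at most
\[
\binom Nn^{-1}\sum_{|u|=n}\prod_{j\in u}(1-\mu_j)\leq\Big(1-\frac1R\Big)^n,
\]
by Maclaurin's inequality. Since $\kappa$ is the mean number of visits of a race, summing over $n$ gives $\kappa\leq R$.

\section{Proof of Proposition \ref{prop:sr}}

\emph{Proof of \eqref{sr:a}.} One SR step leaves $d$ given labels untouched with probability
\[
\lambda_d(k)=\prod_{i=0}^{d-1}\Big(1-\frac k{N-i}\Big)
\]
if $k\leq N-d$, and with probability $\lambda_d(k)=0$ otherwise. The steps are independent, and $N-l$ pairs of supports are $l$ steps apart. So $b_d=G(\lambda_d(k))$, where
\[
G(x)=\frac2{N(N-1)}\sum_{l=1}^{N-1}(N-l)x^l.
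\]
For $x<1$ the sum equals $\frac{Nx}{1-x}-\frac{x(1-x^N)}{(1-x)^2}$, which gives $b_1=a_k$. By \eqref{master}, the first inequality in \eqref{sr:a} follows from
\begin{equation}
\label{ratio}
G(\lambda_d(k))\leq\frac{a_k}{a_{k-1}}G(\lambda_d(k-1))\quad\text{for all }d,
\end{equation}
and the second one then follows by induction on $k$. Inequality \eqref{ratio} is trivial if $k>N-d$, so let $k\leq N-d$.

On $(0,1)$ let $\psi(x)=x(1-x)G'(x)/G(x)\geq0$. The function $G(x)$ is proportional to $xP(x)$, with $P(x)=\sum_{i=0}^{N-1}(N-1-i)x^i$. Differentiating the identity $(1-x)P(x)=N-\sum_{i=0}^{N-1}x^i$, we find
\[
\psi(x)=1-\frac{\sum_iix^i}{P(x)}=1-\frac{\eta(x)}{N-1-\eta(x)},
\]
where $\eta(x)=\sum_iix^i/\sum_ix^i$. The derivative of $\eta$ with respect to $\log x$ is a variance. So $\eta$ is nondecreasing, and $\psi$ is nonincreasing.

Now define $\lambda_d(s)$ by the same product for real $s\in[0,N-d]$. In the interior of this interval,
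\[
-\frac{\rm d}{{\rm d}s}\log G(\lambda_d(s))=\frac{\psi(\lambda_d(s))}{1-\lambda_d(s)}\sum_{i=0}^{d-1}\frac1{N-i-s}.
\]
We have $\lambda_d(s)\leq\lambda_1(s)$, and
\[
1-\lambda_d(s)\leq\sum_{i=0}^{d-1}\frac s{N-i}\leq\frac{s(N-s)}N\sum_{i=0}^{d-1}\frac1{N-i-s}.
\]
Hence
\[
-\frac{\rm d}{{\rm d}s}\log G(\lambda_d(s))\geq\frac{N\psi(\lambda_1(s))}{s(N-s)}=-\frac{\rm d}{{\rm d}s}\log G(\lambda_1(s)).
\]
Integrating from $k-1$ to $k$ gives \eqref{ratio}. If each $w_j$ is constant, then $F$ is additive. So $\sigma_d=0$ for $d\geq2$, and equalities hold in \eqref{sr:a}.

\emph{Proof of \eqref{sr:b}.} For $k<N$ we have $a_k>0$, so by \eqref{master} it suffices to show that $\sigma_1=0$ implies $V=0$. If $\sigma_1=0$, then $\E(F-\theta|X_j)=0$ for all $j$. On the other hand,
\[
W(F-\theta)=\sum_jw_j(X_j)[\varphi(j,X_j)-\theta]
\]
is a sum of integrable functions of one variable each. Multiplying by the bounded variable $F-\theta$ and taking expectations gives $\E[W(F-\theta)^2]=0$. As $W>0$ a.s., we get $V=0$.

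\emph{Unbounded weights.} By \eqref{sr:a}, SR is $a_k$-efficient. Conversely, suppose that it is $\rho$-efficient and that $M_j=\infty$. We use the notation of Appendix \ref{app:opt}. The sum $\sum_{\cal S}n_s(n_s-1)$ counts the ordered pairs of supports which return the same draw of $\cal S$. On average, $N(N-1)a_k$ ordered pairs share their draw of label $j$. If this draw has normalized weights $\tilde w_j$ and $\tilde w_j'$ in the two supports, both return it with probability $\tilde w_j\tilde w_j'\geq\tilde w_j+\tilde w_j'-1$. The design is independent of the draws, so
\[
\E\sum_{s\in\cal S}n_s(n_s-1)\geq N(N-1)\,a_k\,(2e_1-1)\,q_j(B).
\]
With \eqref{mom1} and \eqref{mom2} this gives $\rho e_2\geq a_k(2e_1-1)$. By \eqref{limit}, $\rho\geq a_k$.

\section{Proof of Proposition \ref{prop:dom}}

For each draw used by D, let $n$ be the number of supports which contain it. These numbers add up to $N^2$, and $\E\sum n(n-1)=N^2(N-1)b_1$. If there are at most $Nm$ such draws on average, \eqref{integer} gives $N^2(N-1)b_1\geq2rN^2-r(r+1)Nm$, that is, $b_1\geq\rho_m$.

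Next, summing ${\rm Pr}(u\subseteq A)$ over the sets $u$ of size $d$, we get for any symmetric design
\begin{equation}
\label{bd}
b_d=\E\binom{|A|}d\Big/\binom Nd.
\end{equation}

\emph{Proof of \eqref{dom:a}.} Write $\rho=\rho_m\leq1/2$. The function $\chi(x)=\prod_{i=0}^{d-1}(x-i/N)_+$ is convex and nondecreasing, and $b_d\geq\E\chi(|A|/N)$ by \eqref{bd}. By Jensen's inequality, $b_d\geq\chi(b_1)\geq\chi(\rho)$. The $i$-th factor of $\chi(\rho)$ lies in $[0,\rho]$ and is within $i/N$ of $\rho$. Therefore
\[
\rho^d-b_d\leq\binom d2\frac{\rho^{d-1}}N\leq\frac{4\rho^{d/2}}N\leq\frac2{\sqrt N}\Big(\frac1N+\rho^d\Big).
\]
The middle inequality is trivial for $d=1$. For $d\geq2$ it holds because $\binom d22^{1-d/2}$ is largest at $d=6$, where it equals $15/4$.

We have $\var(\hT^{\rm I-SIR})\geq V/N$, since $F(X^i)=\E[\varphi(z^i)|X^i]$. So \eqref{master} gives
\begin{align*}
\var(\hT^{{\rm BR},m})-\var(\hT^{\rm D})
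&\leq\frac2{\sqrt N}\Big(\frac VN+\Delta^{{\rm BR},m}\Big)\\
&\leq\frac2{\sqrt N}\var(\hT^{{\rm BR},m}).
\end{align*}

\emph{Proof of \eqref{dom:b}.} Let $\Gamma(s)=\frac{N-1}N\sum_d\sigma_d^2\binom sd/\binom Nd$ for $s=0,\dots,N$, and extend $\Gamma$ by linear interpolation. This function is convex and $\Gamma(0)=0$. By \eqref{master} and \eqref{bd}, $\Delta=\E\,\Gamma(|A|)$ for every symmetric design.

The design of ${\rm BR}^*$ is symmetric, because its columns are uniformly permuted. Each map $i\mapsto i\alpha_j$ is a bijection, so each column contains every coset $N/m$ times, and $\E|A|=N\rho_m$. Two supports $i\neq i'$ share their draw of label $j$ if and only if $(i-i')\alpha_j\in K$. Exactly $N/m-1$ nonzero values of $\alpha_j$ satisfy this condition, and only one value is listed twice. So $|A|\in\{N/m-1,N/m\}$, and $\Gamma$ is affine between these two integers. Consequently
\[
\Delta^{{\rm BR}^*,m}=\Gamma(N\rho_m)\leq\frac{\rho_m}{b_1}\Gamma(Nb_1)\leq\frac{\rho_m}{b_1}\Delta^{\rm D},
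\]
by convexity and $\Gamma(0)=0$, and then by Jensen's inequality.

\end{document}
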